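# Learning Reward Machines without Replay under History-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning reward machines from noisy rewards typically assume that a machine generates the entire reward distribution, or replay a label sequence until the noise averages out. We do neither. Only one feature of the reward, such as its mean, a quantile or its most likely value, has to be finite-state. Otherwise its distribution may depend on the history arbitrarily. The learner may request the reward of label sequences of its choice, but only once for each. For finitely many outputs and reward values, and a teacher who supplies counterexamples, we determine exactly when learning in polynomial time is possible: the closed sets of distributions permitted for different outputs must have pairwise disjoint convex hulls. With replay, the condition is that the sets themselves be disjoint. In particular, finite automata are exactly learnable in polynomial time from equivalence queries and membership queries with persistent Massart noise. The algorithm also approximates real-valued means and quantiles. Without a teacher, and given samples from any distribution of label sequences, it returns a machine that rarely errs on the sequences it has not queried.

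## 1 Introduction

Many reinforcement learning tasks pay for a whole course of action. A *reward machine* [20] describes such a task by an automaton that reads high-level events, called labels, and emits rewards. Once the machine is known, the task becomes an ordinary Markov decision process (MDP). Much work therefore goes into learning the machine from observed rewards.

Corazza, Gavran and Neider [7] studied this problem for noisy rewards. Their *stochastic reward machines* (SRMs) attach a distribution to every transition. They observe that only the means of these distributions affect the optimal policy. They also argue against estimating the means by replaying traces. Their algorithm SRMI avoids replay, but it needs a known noise bound and a condition on the supports of the distributions. It calls a constraint solver, and its guarantee holds in the limit.

This raises the question of when replay is actually needed. We study it for rewards of which only the relevant feature is finite-state. For example, an annotator may judge every trace correctly more often than not, while finding some traces much harder than others. If the annotator is a fixed program, replay is useless, because a second request returns the same answer.

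We give a complete answer for finite noise models, for learners that choose which label sequences to query. Our contributions are

1. a polynomial-time algorithm that never repeats a query and tolerates history-dependent noise, provided that outputs can be compared by tests with a margin in expectation (Theorem 1 with a teacher, Theorem 2 without one), and
2. an unconditional converse, which yields the exact conditions for efficient learning from a teacher with and without replay (Theorem 3).

Choosing label sequences is a stronger form of access than SRMI requires, and our results do not cover environments that deny it. Some such access is needed: from random examples alone, even noise-free automata are cryptographically hard to learn [13].

### 1.1 Related Work

Angluin [3] learns automata in polynomial time from exact membership and equivalence queries. Xu et al. [21] infer noise-free reward machines during reinforcement learning, and Dohmen et al. [9] learn probabilistic ones by sampling. Noise that is redrawn at every request can be removed by repetition [19]. Recent query algorithms for low-rank sequence models require the answers to be accurate on average [11].

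The closest earlier result is due to Ron and Rubinfeld [18]. They learn automata from persistent errors that have *one fixed rate*, with accuracy measured under the *uniform distribution*. Other work treats randomly omitted answers [6], or adversarial errors at a cost polynomial in their number [5]. Ye et al. [22] examine persistent noise experimentally. We know of no earlier polynomial-time algorithm for automata when the rate of persistent errors varies with the word, which is Massart noise [16], and of no characterization of the noise models that can be tolerated.

Several ingredients are borrowed. Our correction procedure is a form of multicalibration [12] against rectangles, in the manner of weak regularity decompositions [10], and uses the algorithm of Alon and Naor [2]. We decompose counterexamples as Rivest and Schapire do [17], buffer input as Aho and Corasick do [1], and select candidates by a tournament [8]. The lower bound uses Angluin's hard languages for equivalence queries [4]. Disjointness of convex hulls is a classical criterion for arbitrarily varying channels [14]. There a sender can repeat a symbol at will. Our learner must first discover which words carry the same symbol.

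## 2 Preliminaries

Let $\Sigma$ be a finite set of labels with $|\Sigma|\ge2$. In a labeled MDP every transition emits a label, so a trajectory produces a word over $\Sigma$. We write $\Lambda$ for the empty word and $H$ for the episode length.

**Definition 1.** A *reward machine* with outputs in $O$ consists of a finite state set $V$, an initial state, a transition function $V\times\Sigma\to V$ and an output function $V\times\Sigma\to O$. We identify it with the function that maps a nonempty word to the output of its last transition.

The unknown target $f$ has at most $n$ states, and $[u]$ denotes its state after reading $u$. For nonempty $s$, the value $f(us)$ depends only on $[u]$ and $s$. The set $O$ has $k\ge2$ elements and carries a metric $d$. The learner knows $n$, $H$, $\Sigma$ and $(O,d)$.

A *teacher of tolerance $\epsilon$* receives an explicitly written reward machine $h$. It returns a *counterexample*, which is a word $w$ with $1\le|w|\le H$ and $d(h(w),f(w))>\epsilon$, or accepts if there is none. It may choose counterexamples adversarially, and it does not reveal $f(w)$.

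As a running example, take the Mining task of [7], in which an agent collects equipment, digs for ore and sells it. Suppose that the median price is determined by the kind of ore, while the spread and skew of the price depend on the entire route. A small machine computes the median, but no small SRM need generate the prices.

## 3 Reward machines with history-dependent noise

**Definition 2.** A *noise model* assigns to each $o\in O$ a nonempty set $\mathcal C_o$ of distributions on a reward space $\mathcal R$. A *source* answers a query $w\in\Sigma^+$ with a reward $Y(w)$ whose conditional distribution, given the whole preceding interaction, belongs to $\mathcal C_{f(w)}$. The source is *static* if it fixes some $\mu_w\in\mathcal C_{f(w)}$ for every word and draws all answers independently. A learner is *replay-free* if it never queries a word twice.

For a replay-free learner, a static source is the same as a persistent table of rewards that is drawn once. Our algorithm works for all sources, and our lower bound uses only static ones.

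### 3.1 Comparison tests

**Definition 3.** A noise model has *tests of resolution $\eta\ge0$ and margin $\gamma\in(0,1]$* if for all $o,o'$ with $d(o,o')>\eta$ there is a function $g_{o,o'}=-g_{o',o}:\mathcal R\to[-1,1]$ such that
$$\mathbb E_\mu[g_{o,o'}]\ge\gamma\qquad\text{whenever }\mu\in\mathcal C_c\text{ and }d(c,o')-d(c,o)>\eta .$$

On average, a test favors the candidate that is clearly closer to the true output. For the discrete metric and $\eta=0$, the definition says that $g_{o,o'}$ separates $\mathcal C_o$ from $\mathcal C_{o'}$. Nothing is then required when the true output is a third one.

We assume that tests can be evaluated in polynomial time and take rational values. Rounding them toward zero to multiples of $\gamma/2$ costs only half the margin. Here are three examples. In the last two, $O=\{0,\Delta,2\Delta,\dots,1\}$ has the usual distance and $o>o'$.

- **Most likely value.** Let $\mathcal R=O$, and let the correct answer be more likely than each other answer by at least $\gamma$. The tests $\mathbf 1[y=o]-\mathbf 1[y=o']$ have resolution $0$ and margin $\gamma$ for the discrete metric.
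- **Mean.** Let $\mathcal C_c$ consist of the distributions on $[0,1]$ with mean within $\Delta/2$ of $c$. The tests $y-(o+o')/2$ have resolution $2\Delta$ and margin $\Delta/2$.
- **Quantile of level $q$.** Let $\mathcal C_c$ consist of the distributions on $\mathbb R$ with $\Pr[Y\le c-\Delta]\le q-\gamma$ and $\Pr[Y\le c+\Delta]\ge q+\gamma$. The tests $q-\mathbf 1[y\le(o+o')/2]$ have resolution $2\Delta$ and margin $\gamma$.

For the last two, note that if $c$ is closer to one candidate by more than $2\Delta$, then it lies more than $\Delta$ beyond their midpoint. The third example is the one for our Mining task, and it requires no moments.

## 4 Inferring reward machines

Throughout this section the learner knows tests of resolution $\eta$ and margin $\gamma$. It stores every answer, so it is replay-free.

### 4.1 Baseline approaches

One might compare two words $u,u'$ by how often $Y(us)$ and $Y(u's)$ agree over many suffixes $s$. This fails for history-dependent noise. Two words with the same state may have error rates $0$ and $0.4$, while two words with different states differ on only one suffix in a hundred.

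One might instead fit the data by minimizing a loss. But for three or more outputs there may be no loss whose expectation is uniquely minimized by the correct output (compare [15]). Let $O=\mathcal R=\mathbb Z_3$, let $e_o$ be the point mass at $o$, let $\nu$ be uniform, and put
$$\mathcal C_o=\{(\nu+e_o)/2,\;e_{o+1}\}.$$
The convex hulls are pairwise disjoint, so tests of resolution $0$ exist. Suppose that a suitable loss existed, and let $D_o(\mu)$ be the expected loss of $o+1$ minus that of $o$. Then $D_o(e_{o+1})>0>D_o((\nu+e_{o+1})/2)$. Hence $D_o(\nu)<0$ for all three $o$, although these numbers sum to zero.

### 4.2 Replay-free inference

Like SRMI, our algorithm separates the structure of a hypothesis from its outputs. The structure is an automaton, called the *router*, that maps each word to one of polynomially many *proxies*. A word should have nearly the same output as its proxy.

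The router is refined in $J$ epochs of $K$ rounds each. For parameters $\alpha,\delta\in(0,1)$, set
$$J=\Big\lceil\frac{6nkH+4n^2}{\alpha}\Big\rceil,\qquad \kappa=2kH^2J,\qquad \theta=\frac{c_0\alpha\gamma^2}{64\,nk^2\kappa^2},$$
where $c_0$ is an absolute constant introduced below. Let $K$ be the least positive integer with
$$\frac{\alpha\gamma^3K^2}{256\,k^2H}\ \ge\ 7\kappa K\big(k^2\theta^{-2}+\ln(\kappa K|\Sigma|)\big)+\ln\frac1\delta .\tag{1}$$
Neither $\kappa$ nor $\theta$ depends on $K$, so $K$ is polynomially bounded. Put $T=JK$ and $N=\kappa K$.

**Building the router.** The learner maintains a prefix-closed set $Q$, a factor-closed set $F$, and a map $j:Q\cup Q\Sigma\to Q$ that is the identity on $Q$. The states of the router are the pairs $(u,x)\in(Q\cup Q\Sigma)\times F$, and the initial state is $(\Lambda,\Lambda)$.

On reading a label, the router appends it to $x$. Then, as long as $x\notin F$, it removes the first letter $a$ from $x$ and replaces $u$ by $j(u)a$. When $u\notin Q$, we call this step a *jump* with *origin* $u$ and *destination* $j(u)$. If $w$ leads to the state $(u,x)$, its proxy is $z(w)=ux$. The proxy of a nonempty word is nonempty.

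> **Algorithm 1 (Refine).** Start with $Q=F=\{\Lambda\}$. In each of $J$ epochs:
>
> 1. Set $P=Q$ and $S=F\setminus\{\Lambda\}$. Mark every word of $P$ *available*.
> 2. Compute a table $\hat f:P\times S\to O$ by Algorithm 2.
> 3. In each of $K$ rounds:
>    - Compute $j$ and build the router.
>    - Receive at most $k$ nonempty words of length at most $H$, and run the router on them.
>    - Add the origins of all their jumps to $Q$, and mark the destinations unavailable.
>    - Add all factors of the received words to $F$.

These updates ensure that a few unlucky rewards cannot cause the same mistake again and again.

**Correcting the table.** We use the following theorem of Alon and Naor [2]. There are a rational constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a rational matrix $R$, finds $\pm1$ vectors $a,b$ for which $a^\top Rb$ is at least $c_0$ times its maximum over all $\pm1$ vectors. Below, $\circ$ is the entrywise product, and $O$ is ordered arbitrarily.

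> **Algorithm 2 (Correct).** For each pair $o<o'$ with $d(o,o')>\eta$:
>
> 1. Let $G(p,s)=g_{o,o'}(Y(ps))$ and $X(p,s)=0$ on $P\times S$.
> 2. For both masks $M=\mathbf 1[X>0]$ and $M=\mathbf 1[X\le0]$, apply the Alon–Naor algorithm to $R=(G-X)\circ M$.
> 3. If one of them yields $a^\top Rb\ge\theta N^2$, add $\theta\,(ab^\top)\circ M$ to $X$ and return to step 2.
> 4. In the cell $(p,s)$, declare $o$ the *winner* of the pair if $X(p,s)>0$, and $o'$ otherwise.
>
> Let $\hat f(p,s)$ be the first output that wins all its pairs in $(p,s)$. If there is none, use the first element of $O$.

**Choosing jumps.** For $p,p'\in P$, let
$$D(p,p')=\{s\in S:\ d(\hat f(p,s),\hat f(p',s))>3\eta\}.$$
We say that $p$ *beats $p'$ at $u$* if
$$|D(p,p')|\ge K/2\qquad\text{and}\qquad\sum_{s\in D(p,p')}g_{\hat f(p,s),\hat f(p',s)}(Y(us))>0.\tag{2}$$
For $u\in Q\Sigma\setminus Q$, let $j(u)$ be an available word of $P$ that no word of $P$ beats at $u$. If there is none, let $j(u)=\Lambda$.

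**Convergence to a near-optimal policy.** Call $w$ *misrouted* if $d(f(w),f(z(w)))>5\eta H$. Call a round *bad* if its router misroutes one of the words received in it.

**Lemma 1.** *Algorithm 1 runs in time polynomial in $n,k,H,|\Sigma|,1/\gamma,1/\alpha$ and $\log(1/\delta)$. However its input words are chosen, with probability at least $1-\delta$ at most $\alpha T$ rounds are bad.*

The proof charges every bad round to one of three causes: a target state for which few words are known, a pair of states for which few distinguishing suffixes are known, or misleading rewards. The first two causes can occur only a bounded number of times. The third is rare because all decisions of Algorithm 2 have a description much shorter than the table. Full proofs are in the appendix.

**Theorem 1.** *Given tests of resolution $\eta$ and margin $\gamma$, and a teacher of tolerance $\epsilon\ge5\eta H$, a replay-free learner finds an accepted machine with probability at least $1-\delta$. Its running time is polynomial in $n,k,H,|\Sigma|,1/\gamma$ and $\log(1/\delta)$. If $\epsilon=\eta=0$ and $H\ge2n-1$, it can return the minimal machine equivalent to $f$.*

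Algorithm 1 never needs a correct output, so unlabeled exploration traces can replace the teacher.

**Theorem 2.** *Suppose that the learner has tests of resolution $\eta$ and margin $\gamma$, and can sample from an arbitrary distribution $\mathcal D$ on nonempty words of length at most $H$. For $\beta,\delta\in(0,1)$, a replay-free learner without a teacher returns a machine $h$ such that, with probability at least $1-\delta$,*
$$\Pr_{w\sim\mathcal D}\big[w\text{ was not queried and }d(h(w),f(w))>16\eta H\big]\le\beta .$$
*Its running time is polynomial in $n,k,H,|\Sigma|,1/\gamma,1/\beta$ and $1/\delta$.*

The queried words are polynomially many, so their mass is negligible if all atoms of $\mathcal D$ are sufficiently small. Some exception is unavoidable, since two machines that differ on a single word differ in only one noisy reward.

**Corollary 1.** *Let rewards lie in $[0,1]$, and let their conditional means be computed by an $n$-state machine $\bar f$ with real outputs, as they are for an $n$-state SRM. Given queries and a teacher of tolerance $\epsilon/(2H)$ for $\bar f$, a replay-free learner finds, with probability at least $1-\delta$, a machine whose optimal policies are $\epsilon$-optimal for the $H$-step return in every labeled MDP over $\Sigma$. It takes time polynomial in $n,H,|\Sigma|,1/\epsilon$ and $\log(1/\delta)$.*

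The corollary needs no gap between the means and no counterpart of Assumption 1 in [7].

*Restricted queries.* Queries have polynomial length, which may exceed $H$. Suppose that only the words accepted by a known $m$-state deterministic automaton can be executed, and that counterexamples and samples are such words. Redefine $f$ to be a fixed output $c$ on all other words, which takes at most $nm$ states. The learner answers those queries itself, with test values $\operatorname{sign}(d(c,o')-d(c,o))$. The accuracy guarantees above then hold on executable words, with $nm$ in place of $n$.

## 5 Results

We now show that comparison tests are necessary. Fix finite sets $O$ and $\mathcal R$, the discrete metric, and a noise model whose sets $\mathcal C_o$ are closed. Call a learner *efficient* if, for every target, static source and teacher of tolerance $0$, it is accepted with probability at least $1-\delta$ within time polynomial in $n,H,|\Sigma|$ and $\log(1/\delta)$. The polynomial may depend on the noise model.

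**Theorem 3.**

1. *An efficient replay-free learner exists if and only if the convex hulls of the sets $\mathcal C_o$ are pairwise disjoint. A single learner, which knows $O$ and $\mathcal R$ but not the sets $\mathcal C_o$, is efficient for all such noise models.*
2. *An efficient learner that may replay exists if and only if the sets $\mathcal C_o$ are pairwise disjoint.*

*If the respective condition fails, success with probability $1/2$ requires time $2^{\Omega(\sqrt n)}$, even for $|\Sigma|=2$ and $H\le n$.*

Two cases illustrate the boundary.

**Fallible annotators.** Suppose that membership of each word $w$ in a regular language is reported wrongly, independently and once and for all, with an arbitrary probability $p_w\le(1-\gamma)/2$. By Theorem 1, the language can be learned exactly with equivalence queries, in time polynomial in $n$, $|\Sigma|$, $1/\gamma$, $\log(1/\delta)$ and the length of the longest counterexample. The proof uses only that returned counterexamples are valid. We can therefore restart, keeping stored answers, with $H$ doubled and $\delta$ halved whenever a longer one arrives. The empty word has its own router state and costs one further counterexample.

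**Risk.** Suppose that a machine determines only the variance of a reward in $\{0,1\}$. The output "steady" permits either point mass, and the output "risky" permits a fair coin. The sets are disjoint, but their hulls meet. This machine can be learned in polynomial time with replay, and requires time $2^{\Omega(\sqrt n)}$ without it.

## 6 Conclusion

For a learner that chooses its queries and has a teacher, replay matters for a finite noise model exactly when the outputs permit different distributions but two of them permit a common mixture. Means, quantiles and most likely values can be learned without it, given a margin, however the rest of the distribution depends on the history. Our polynomials have high degree, and we have not implemented the algorithm. Finding a practical version remains open.

## A Proofs

### A.1 Proof of Lemma 1

A run on a word of length at most $H$ has at most $H$ jumps, because each jump removes a letter from the buffer $x$. A round therefore adds at most $kH$ words to $Q$ and at most $kH^2$ words to $F$. Both sets remain prefix-closed and have at most $N$ elements. The router has at most $(|\Sigma|+1)N^2$ states. The bound on the running time now follows from the next lemma.

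**Lemma 2.** *For each pair of outputs, Algorithm 2 updates $X$ at most $\theta^{-2}$ times. At the end, for either mask $M$, the sum of $(G-X)\circ M$ over any rectangle $P'\times S'\subseteq P\times S$ has absolute value at most $\theta N^2/c_0$.*

*Proof.* Initially $\|G-X\|_F^2\le N^2$. An update lowers this quantity by at least $2\theta\,a^\top Rb-\theta^2N^2\ge\theta^2N^2$. At the end, the maximum of $a^\top Rb$ over sign vectors is below $\theta N^2/c_0$. By bilinearity, this bounds $|a^\top Rb|$ for all vectors with entries in $[-1,1]$, including indicator vectors. ∎

#### Misleading rewards

A *vote* is a tuple $(u,s,o,o')$ with $1\le|s|\le H$ and $d(f(us),o')-d(f(us),o)>\eta$. Its *value* is $g_{o,o'}(Y(us))$. A *poll* is a finite set $Z$ of votes with distinct pairs $(u,s)$. It is *misleading* if all its words $us$ have been queried and its values sum to at most $\gamma|Z|/2$.

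**Lemma 3.** *During any replay-free interaction, a fixed poll $Z$ becomes misleading with probability at most $\exp(-\gamma^2|Z|/(8H))$.*

*Proof.* Let $m_w\le H$ be the number of votes in $Z$ with $us=w$, and let $G_w$ be the sum of their values. When $w$ is queried, $G_w\in[-m_w,m_w]$ has conditional mean at least $\gamma m_w$. Put $t=\gamma/(2H)$. By Hoeffding's lemma, the product of
$$\exp\big(t(\gamma m_w-G_w)-t^2m_w^2/2\big)$$
over the words queried so far is a nonnegative supermartingale that starts at $1$. We have $\sum_w m_w^2\le H|Z|$. If $Z$ is misleading, the logarithm of the product is therefore at least
$$t\gamma|Z|/2-t^2H|Z|/2=\gamma^2|Z|/(8H).$$
The maximal inequality for nonnegative supermartingales gives the claim. ∎

Within an epoch we use the following terms.

- A cell $(p,s)$ is *wrong* if $d(\hat f(p,s),f(ps))>\eta$.
- A word $p\in P$ is *clean* if its row has at most $\gamma K/8$ wrong cells.
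- A *twin* of $u$ is a word $p\in P$ with $[p]=[u]$.
- An origin $u$ is *regular* if every clean twin $p$ of $u$ beats at $u$ every $p'\in P$ with $|D(p,p')|\ge K/2$.

Here origins are those of the jumps made on the words received in the epoch.

**Lemma 4.** *With probability at least $1-\delta$, in every epoch fewer than $\alpha K/4$ words of $P$ are unclean and fewer than $\alpha K/4$ origins are irregular.*

*Proof.* Let $Z_0=\alpha\gamma K^2/(32k^2)$, so that $n\theta N^2/c_0=\gamma Z_0/2$. We show that a violation produces a misleading poll of size at least $Z_0$. We then count the polls that can arise in this way.

*Unclean words.* Suppose that at least $\alpha K/4$ words are unclean. Then at least $k^2Z_0$ cells are wrong. If $f(ps)$ wins all its pairs in $(p,s)$, then $\hat f(p,s)$ also wins all its pairs. These two outputs must then be within $\eta$ of each other. So in every wrong cell the true output loses a pair. Hence there are $o,o'$ with $d(o,o')>\eta$ for which the poll
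$$Z=\{(p,s,o,o'):\ f(ps)=o,\text{ and }o\text{ loses to }o'\text{ in }(p,s)\}$$
has size at least $Z_0$.

Assume first that $o<o'$. The cells with $f(ps)=o$ form at most $n$ disjoint rectangles, one for each state $[p]$. The cells of $Z$ are those among them where $X\le0$. By Lemma 2,
$$\sum_Z G\ \le\ \sum_Z(G-X)\ \le\ n\theta N^2/c_0\ \le\ \gamma|Z|/2 .$$
If $o>o'$, the votes have values $-G$ and their cells satisfy $X>0$. The same bound follows from $-G\le X-G$. In both cases $Z$ is misleading.

*Irregular origins.* For an irregular origin $u$, choose a clean twin $p$ and a word $p'$ with $|D(p,p')|\ge K/2$ for which the sum in (2) is at most $0$. Remove from $D(p,p')$ the columns in which the row of $p$ is wrong. The remaining set $D_u$ has at least $K/4$ elements. The sum in (2) restricted to $D_u$ is at most $\gamma K/8\le\gamma|D_u|/2$.

For $s\in D_u$, the output $f(us)=f(ps)$ is within $\eta$ of $\hat f(p,s)$, and hence more than $2\eta$ from $\hat f(p',s)$. So $(u,s,\hat f(p,s),\hat f(p',s))$ is a vote. If at least $\alpha K/4$ origins are irregular, these votes together form a misleading poll of size at least $\alpha K^2/16\ge Z_0$.

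*Counting.* Given $f$, each of the polls above is determined by the following data, *without reference to any reward*.

- The set $Q$ after the last completed round of the epoch, and the set $S\cup\{\Lambda\}$. Both are prefix-closed. Listing each word by its parent and last letter gives at most $(N|\Sigma|+1)^N$ choices for each.
- The subset $P\subseteq Q$, with at most $2^N$ choices.
- For each of at most $k^2$ pairs, the list of updates made by Algorithm 2. An update consists of $a$, $b$ and one bit that selects the mask, so there are at most $(2^{2N+1}+1)^{\theta^{-2}}$ lists per pair. Starting from $X=0$, the lists determine all masks, all winners and $\hat f$.
- Either the pair $(o,o')$ or the partial map $u\mapsto(p,p')$, with at most $k^2+(N^2+1)^N$ choices.

The logarithm of the total number of choices is at most $7N(k^2\theta^{-2}+\ln(N|\Sigma|))$. Apply Lemma 3 to each choice that describes a poll of size at least $Z_0$. Since $\gamma^2Z_0/(8H)$ is the left side of (1), the probability that any of these polls is misleading is at most $\delta$. ∎

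#### Counting bad rounds

Assume the conclusion of Lemma 4. While the router reads $w$, consider the word $uxy$, where $(u,x)$ is the current pair and $y$ is the unread input. This word starts as $w$, ends as $z(w)$, and changes only at jumps. A jump replaces $uv$ by $pv$, where $p=j(u)$ and $v=xy$ is a suffix of $w$. At that moment $x\notin F$, and so $v\notin F$.

By the triangle inequality, every bad round contains a jump with
$$u\notin Q,\qquad v\notin F,\qquad d(f(uv),f(pv))>5\eta .$$
Fix one such jump in each bad round. There are three cases.

(a) *The origin $u$ has fewer than $2kHK$ twins.* The round adds a new word with state $[u]$ to $Q$. Fix a state, and consider the last epoch in which this case occurs for it. The set $P$ of that epoch contains the origins from all earlier epochs, so there were fewer than $2kHK$ earlier occurrences. That epoch contributes at most $K$ more. Over all states, this case accounts for at most $3nkHK$ rounds.

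(b) *Fewer than $K$ columns $s\in S$ satisfy $d(f(us),f(ps))>5\eta$.* This inequality depends only on $s$ and the pair $([u],[p])$. The round adds to $F$ a new word $v$ that satisfies it. As in (a), each pair of states accounts for at most $2K$ rounds, which gives at most $2n^2K$ in total.

(c) *Neither holds.* Of the at least $2kHK$ twins of $u$, at most $kH(K-1)$ are unavailable and fewer than $K$ are unclean. So $u$ has a clean, available twin $p^*$.

Suppose that $u$ is regular. Since the tests are antisymmetric, no word beats $p^*$ at $u$. The default rule for $j(u)$ is therefore not used, and $p$ is available and unbeaten at $u$. If $p$ were clean, the failure of (b) would give $|D(p^*,p)|\ge K-\gamma K/4\ge K/2$. Then $p^*$ would beat $p$, which is a contradiction.

Thus $u$ is irregular, or $p$ is unclean and available. A word serves as an origin in only one round, and as an available destination in only one round per epoch. Case (c) therefore accounts for at most $\alpha K/2$ rounds per epoch.

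Altogether, at most $(3nkH+2n^2)K+\alpha JK/2\le\alpha T$ rounds are bad. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Run Algorithm 1 with $\alpha=1/2$. In each round, give every router state a list containing all $k$ outputs. Submit the machine whose transitions emit the first output on the list of the state they enter. When a counterexample arrives, delete that first output at the state where the counterexample ends, and submit again.

If a list becomes empty, pass the $k$ counterexamples that emptied it to Algorithm 1. They have the same proxy $z$. One of them, $w$, deleted the output $f(z)$, so $d(f(w),f(z))>\epsilon\ge5\eta H$. Every completed round is therefore bad. By Lemma 1, with probability at least $1-\delta$ the teacher accepts before $T$ rounds are completed. Each round uses at most $k(|\Sigma|+1)N^2$ counterexamples.

Now let $\epsilon=\eta=0$ and $H\ge2n-1$, and let $h$ be the accepted machine. In the minimal machine for $f$, words of length at most $n-1$ reach all states and distinguish all pairs of states. Hence two words of length at most $n$ reach the same state exactly when their states in $h$ agree on all suffixes of length at most $n-1$. This relation is computed by $n-1$ steps of partition refinement. Breadth-first search then constructs the minimal machine. ∎

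For Corollary 1, let $\Delta=1/\lceil22H^2/\epsilon\rceil$, and obtain $f$ by rounding $\bar f$ to the nearest multiple of $\Delta$. Use the tests for the mean from Section 3.1, so that $\eta=2\Delta$. Each counterexample for $\bar f$ satisfies
$$|h(w)-f(w)|>\epsilon/(2H)-\Delta/2\ge5\eta H .$$
This is all that the argument above uses, so the teacher accepts. The expected returns of any policy under $h$ and $\bar f$ then differ by at most $\epsilon/2$. An optimal policy for $h$ is therefore $\epsilon$-optimal. ∎

### A.3 Proof of Theorem 2

Run Algorithm 1 with both $\alpha$ and its failure probability set to $\beta\gamma\delta/16$. Give it one fresh sample from $\mathcal D$ per round. Afterwards select one of its $T$ routers uniformly at random, and let $b$ be the mass of the words that this router misroutes. Each sample is independent of the router of its round, so Lemma 1 gives $\mathbb E[b]\le\beta\gamma\delta/8$. Thus $b\le\beta\gamma/4$ with probability at least $1-\delta/2$.

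Let the selected router have $L$ states, and put
$$\tau=\frac{\beta\gamma}{2L},\qquad m=\Big\lceil\frac{2}{\tau^2}\ln\frac{2Lk}{\delta}\Big\rceil,\qquad r=(10H+1)\eta .$$
Draw $m$ further samples one at a time, and query those that have not been queried before. For a router state $q$, let $A_q(o,o')$ be the sum of $g_{o,o'}(Y(w))$ over these newly queried words that end in $q$. Assign to $q$ an output $o$ such that $A_q(o,o')>0$ whenever $d(o,o')>r$. If there is none, assign any output. This defines $h$.

For a state $q$ reached by nonempty words, let $o_q$ be the true output of their proxy. Let $b_q$ be the mass of the misrouted words that end in $q$. Let $a_q$ be the mass of the other words that end in $q$ and are never queried.

Fix $o'$ with $d(o_q,o')>r$. A word $w$ that ends in $q$ and is not misrouted satisfies $d(f(w),o')-d(f(w),o_q)>\eta$. The unqueried mass only decreases over time, so the conditional means of the $m$ increments of $A_q(o_q,o')$ sum to at least $m(\gamma a_q-b_q)$. The increments lie in $[-1,1]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
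$$A_q(o_q,o')\ge m(\gamma a_q-b_q-\tau)\qquad\text{for all such }q,o'.$$

If $\gamma a_q>b_q+\tau$, then $o_q$ qualifies as the output of $q$. By antisymmetry, every qualifying output is within $r$ of it. The words ending in $q$ that are not misrouted then have error at most $r+5\eta H\le16\eta H$. Hence the unqueried words with a larger error have mass at most $b+(b+L\tau)/\gamma\le\beta$. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** The convex hulls are compact. If they are pairwise disjoint, each pair is strictly separated by a rational affine function. On the probability simplex, such a function is the expectation of a function on $\mathcal R$. After scaling we obtain tests of resolution $0$ and positive margin, and Theorem 1 applies.

A learner that does not know the noise model enumerates all rational candidates for the tests and the margin. For each, it runs the learner of Theorem 1 until the teacher accepts or $T$ rounds are complete, reusing stored answers. Only a constant number of candidates precede the first valid one, and each takes polynomial time. Lemma 3 concerns the entire interaction, so the valid candidate succeeds with probability at least $1-\delta$.

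Suppose next that only the sets $\mathcal C_o$ are pairwise disjoint. Being compact, they are a positive distance apart. A constant number of replays therefore identifies $f(w)$ with probability at least $2/3$. Treat this guess as a single answer, and apply Theorem 1 with the tests for the most likely value and $\gamma=1/3$.

**Necessity.** Let $\nu$ lie in the convex hulls of $\mathcal C_{o_0}$ and $\mathcal C_{o_1}$, where $o_0\ne o_1$. We use the languages of Angluin [4]. Let $\Sigma=\{0,1\}$ and $H=2m^2$. For $I=(i_1,\dots,i_m)\in\{1,\dots,m\}^m$, the target $f_I$ outputs $o_1$ on the words
$$x_1y_1\cdots x_my_m\qquad(x_\ell,y_\ell\in\{0,1\}^m)$$
in which $x_\ell$ and $y_\ell$ agree at position $i_\ell$ for every $\ell$. It outputs $o_0$ on all other words. It stores a position and one bit, so $n=4m^2+1$ states suffice.

A Hamming ball of radius $m/4$ covers at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Greedy selection therefore gives a code of at least $e^{m/8}$ words with pairwise distances above $m/4$.

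Let $h$ be a machine with fewer than $e^{m/8}$ states. For $\ell=1,\dots,m$, choose distinct codewords $x_\ell,y_\ell$ that take $h$ to the same state when read after $x_1x_1\cdots x_{\ell-1}x_{\ell-1}$. Then $h$ has the same output on
$$w=x_1x_1\cdots x_mx_m\qquad\text{and}\qquad w'=y_1x_1\cdots y_mx_m .$$
If this output is not $o_1$, put $w_h=w$, which is a counterexample for every $I$. Otherwise put $w_h=w'$, which is a counterexample for all but a fraction $(3/4)^m$ of the indices $I$. Let the teacher return $w_h$ whenever it is a counterexample.

Choose $I$ uniformly. Write $\nu$ as a finite mixture of members of $\mathcal C_{o_0}$, and also of $\mathcal C_{o_1}$. Independently for every word $v$, draw $\mu_v$ according to the mixture for $f_I(v)$. The answers to distinct queries are then independent samples from $\nu$, and they are independent of $I$.

Fix these answers and the learner's random choices. Consider the first $t<e^{m/8}$ steps of the run in which every hypothesis $h$ is answered by $w_h$. This run does not depend on $I$. The real run coincides with it unless one of at most $t$ words fails to be a counterexample. So the learner is accepted within $t$ steps with probability at most $t(3/4)^m\le0.85^m$. By averaging, the same bound holds for some fixed target and static source. This proves the lower bound for replay-free learners.

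Finally, if $\nu$ belongs to both $\mathcal C_{o_0}$ and $\mathcal C_{o_1}$, take $\mu_v=\nu$ for every word. Repeated queries are then also independent of $I$, and the same argument applies to learners that replay. ∎
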